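# GOE statistics and a condensation transition for real-rooted integer polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coordinates $t_k=\sum_i\lambda_i^k$, the eigenvalue density of the Gaussian orthogonal ensemble (GOE) is constant on each level set of $t_2$. We study the integer version of this flat measure: the uniform distribution on monic integer polynomials of degree $N$ with only real zeros and with $t_2=T$. For $T\to\infty$ and $N\ge\varepsilon T$, with $\varepsilon>0$ fixed, we count these polynomials asymptotically. We also couple their non-zero zeros to a GOE spectrum so that, with probability tending to one, all gaps agree up to a factor $1+o(1)$. There is a transition at $N=T/e-\log T+O(1)$, beyond which the surplus zeros condense at the origin. As a consequence we count the totally real algebraic integers, of all degrees together, whose conjugates have sum of squares $T$. The conjugates of almost all of them follow the semicircle law on $[-2\sqrt e,2\sqrt e]$, and those of a random one have GOE gaps and a Tracy–Widom edge.

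## 1. Introduction

Dyson [1] obtained the eigenvalue density of the GOE as the stationary state of a Brownian motion. Joyner and Smilansky [2] rewrote this motion in terms of the traces $t_k$. The Jacobian of the change of variables cancels the Vandermonde determinant, and the stationary density becomes

$$Q(t_1,\dots,t_N)\propto e^{-t_2/2}\quad\text{on }\mathcal T,\tag{1.1}$$

where $\mathcal T$ is the set of trace vectors of real spectra. Level repulsion is thus encoded entirely in the shape of $\mathcal T$. Their aim was to reach discrete ensembles, such as Bernoulli matrices and regular graphs, without using eigenvectors. In their discussion of the Bernoulli ensemble they assume that the density stays flat once the first two traces are fixed.

The traces of an integer matrix lie in a discrete subset of $\mathcal T$, because its characteristic polynomial has integer coefficients. This raises a question: does flatness on that discrete set produce GOE statistics, with no matrix behind it?

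We answer this in the regime $t_2=O(N)$, which is the scale of graphs of bounded average degree. Take a uniformly random real-rooted monic integer polynomial of degree $N$ with $t_2=T$. If $T/N$ stays above $e$ by a fixed amount, its zeros have GOE statistics. If $T/N$ stays below $e$, about $N-T/e$ zeros sit exactly at the origin, and the others have GOE statistics. The number $e$ appears because the semicircle law of variance $T/N$ has $\int\log|x|=\frac12\log(T/eN)$, whereas a non-zero integer has modulus at least one.

The closest earlier work is of two kinds. For fixed degree and growing height, integer polynomials are counted by volume, and random matrix densities appear as limits [3, 4, 5]. For growing degree and bounded zeros, the subject goes back to Schur [6], who showed that a totally real algebraic integer of large degree has $T/N\ge\sqrt e-o(1)$. Smith [7] and Orloski and Talebizadeh Sardari [8] characterised the possible limiting distributions of conjugates in compact sets, and counts are available on the logarithmic scale [3, 8, 9]. An error $e^{o(N^2)}$ in such a count is too large to detect local statistics or to locate the transition within a bounded window. We know of no earlier asymptotic formula or local limit law for the ensemble considered here.

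Several ideas in the proof come from elsewhere. Bounding integer polynomials through their size near a given configuration is in the spirit of [7, 8]. Our extremal problem extends that of Schur [6], and we solve it in the tridiagonal coordinates familiar from [10]. Moving eigenvalues by a small smooth map is a method of [11, 12]. The main new step is to make all the coefficients integral one at a time, working from both ends of the polynomial, along flows that almost preserve (1.1).

Section 2 contains the definitions and the main theorem. Section 3 shows that almost all the polynomials have nearly semicircular non-zero zeros. Section 4 constructs the flows. Section 5 gives the application to algebraic integers, and Section 6 is a short discussion. One lemma is proved in the appendix.

## 2. Definitions and the main theorem

Write $\Phi(X)=\sum_{k=0}^nc_kX^{n-k}=\prod_i(X-\lambda_i)$, with real zeros listed in increasing order. Let $\mathcal P_N(T)$ be the set of monic integer polynomials of degree $N$ with only real zeros and with $t_2=c_1^2-2c_2=T$. Let $\mathcal R_n(T)\subset\mathcal P_n(T)$ consist of those with $c_n\ne0$. Each member of $\mathcal P_N(T)$ is uniquely $X^{N-n}\Phi$ with $\Phi\in\mathcal R_n(T)$. Since $T/n\ge|c_n|^{2/n}\ge1$, we have $n\le T$, so it is enough to consider $N\le T$.

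Let $V_n(T)$ be the derivative in $T$ of the volume of the set of $(c_1,\dots,c_n)\in\mathbb R^n$ with real zeros and $t_2\le T$. Homogeneity and Mehta's integral [13] give

$$V_n(T)=\frac{2^{n/2}\prod_{j=1}^n\Gamma(j/2)}{T\,\Gamma(n(n+1)/4)}\left(\frac T2\right)^{n(n+1)/4}.\tag{2.1}$$

By Stirling's formula,

$$\frac{V_n}{V_{n-1}}=\sqrt{\frac{8\pi}n}\left(\frac T{en}\right)^{n/2}\bigl(1+O(1/n)\bigr).\tag{2.2}$$

Put

$$n_*=\frac Te-\log T+\log(8\pi)+\frac12 .$$

For $|n-n_*|\le T^{1/3}$ the ratio (2.2) is $\exp(-\frac12(n-n_*-\frac12)+o(1))$. Near its maximum, $V_n$ is therefore asymptotically proportional to $e^{-(n-n_*)^2/4}$.

The low traces fluctuate on the same scale as their lattice spacing, and this produces a correction to the volume. Put $\rho=\sqrt{T/n}$ and let $\mu$ be the semicircle law on $[-2\rho,2\rho]$. With $C_k(2\cos\vartheta)=2\cos k\vartheta$, define for every monic real polynomial

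$$x_k=\sum_iC_k(\lambda_i/\rho)+n\,\mathbf 1_{k=2}-\mathbf 1_{k\text{ even}} .$$

By Newton's identities, $x_k$ is $-k\rho^{-k}c_k$ plus a polynomial in $c_1,\dots,c_{k-1}$. Let $\gamma_k$ be the centred Gaussian density of variance $2k$, and set

$$\Theta_{n,T}=2\sum_{\substack{(c_1,\dots,c_n)\in\mathbb Z^n\\c_1^2-2c_2=T}}\ \prod_{k\ne2}k\rho^{-k}\gamma_k(x_k).\tag{2.3}$$

Sum successively over $c_n,\dots,c_3$, and then over $c_1\equiv T\pmod 2$. By Poisson summation each sum differs from $1$ by at most $2\sum_{p\ge1}q_k^{p^2}$, where $q_k=e^{-4\pi^2\rho^{2k}/k}$ for $k\ge3$ and $q_1=e^{-\pi^2\rho^2}$. Hence

$$|\Theta_{n,T}-1|<10^{-11}\qquad\text{when }T/n\ge2.7 .$$

In that range the same sum with only the first $\kappa$ coordinates, denoted $\Theta^{(\kappa)}$, equals $\Theta_{n,T}+O(e^{-\kappa})$. For all $n\le T$ we have $\Theta_{n,T}\le e^{O(T\log T)}$.

**Theorem 1.** *Fix $\varepsilon>0$. Let $T\to\infty$ through integers, with $\varepsilon T\le N\le T$. Choose a member of $\mathcal P_N(T)$ uniformly, and let $\lambda_1\le\dots\le\lambda_n$ be its non-zero zeros. The following hold uniformly in $N$.*

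*(i) We have*
$$\#\mathcal P_N(T)=(1+o(1))\sum_{m=2}^N\Theta_{m,T}V_m(T).$$
*The law of $n$ is within $o(1)$, in total variation, of the law proportional to the terms of this sum.*

*(ii) If $N-n_*\to-\infty$, then $n=N$ with probability $1-o(1)$. If $N\ge n_*$, then $n-n_*$ is bounded in probability.*

*(iii) There is a coupling in which, given $n$, the numbers $\lambda^G_1<\dots<\lambda^G_n$ are the eigenvalues of an $n\times n$ GOE matrix with off-diagonal variance $T/n^2$, and with probability $1-o(1)$*

$$\max_i|\lambda_i-\lambda_i^G|\le\frac{\log T}T,\qquad\max_i\left|\frac{\lambda_{i+1}-\lambda_i}{\lambda^G_{i+1}-\lambda^G_i}-1\right|\le\frac{\log T}T.\tag{2.4}$$

By (2.4), limit laws for rescaled GOE gaps, including the smallest and largest gaps, hold for the non-zero zeros as well.

### 2.1. Reduction to two propositions

The positive constants $c,C$ may depend on $\varepsilon$. Put

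$$L=\log T,\qquad\eta=e^{-L^2},\qquad m_0=\min(N,T/e).$$

Call a degree $n\le N$ *admissible* if $|n-m_0|\le T^{0.9}$. Then $2.7\le\rho^2\le C$ for large $T$.

Let $\nu=\sum_i\delta_{\lambda_i}-n\mu$. Let $\mathcal G(\theta)$ be the set of monic real polynomials of degree $n$ with simple real zeros and

$$\sup_x|\nu(-\infty,x]|\le\theta T^{0.9}.$$

Let $\mathcal S(\theta)\subset\mathcal G(\theta)$ be defined by the further conditions $|\lambda_i|\le\theta T$ and $|\lambda_i-\lambda_l|\ge\theta^{-1}\eta|\lambda_i|$ for all $i\ne l$.

To separate close zeros we use a classical multiplier of Laguerre. Let $\mathcal M_s$ multiply $c_k$ by $\ell_k=e^{sk(n-k)}$. It fixes $c_0$ and $c_n$.

**Lemma 1.** *If $\Phi$ has only real, non-zero zeros and $s>0$, then $\mathcal M_s\Phi$ has simple real zeros. Any two of the same sign satisfy $|\log(\lambda_i/\lambda_l)|\ge\sqrt{8s/n}$.*

The proof is in the appendix. Let $\Lambda_s$ be the image under $\mathcal M_s$ of all monic integer polynomials of degree $n$ with $t_2=T$ and $c_n\neq0$, real-rooted or not.

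**Proposition 1.** *All but at most $e^{-T}\max_{m\le N}V_m$ of the polynomials $\Phi\in\bigcup_{n\le N}\mathcal R_n(T)$ have admissible degree and satisfy $\mathcal M_\eta\Phi\in\mathcal S(1)$.*

**Proposition 2.** *Let $n$ be admissible and $s\in\{0,\eta\}$. Then $\#(\Lambda_s\cap\mathcal S(2))\le CV_n$. If also $n\le n_*+L/10$, then uniformly in $n$*
$$\#(\Lambda_s\cap\mathcal S(2))=(\Theta_{n,T}+o(1))V_n,$$
*and a uniform member of this set can be coupled to the GOE so that (2.4) holds with probability $1-o(1)$.*

*Proof of Theorem 1.* Summing the logarithm of (2.2) gives

$$\log V_m=F(m)+O(TL),\qquad F(m)=\frac{m^2}4\left(\log\frac Tm-\frac12\right).$$

Since $F'(m)=\frac m2\log(T/em)$,

$$F(m)\le F(m_0)-c(m-m_0)^2\qquad(0<m\le N).\tag{2.5}$$

Inadmissible degrees therefore contribute negligibly to the sum in (i). By (2.2), so do degrees above $n_*+L/10$.

We have $\Lambda_0\cap\mathcal S(2)\subset\mathcal R_n(T)$. Conversely, apart from the exceptions in Proposition 1, $\mathcal M_\eta$ maps $\mathcal R_n(T)$ injectively into $\Lambda_\eta\cap\mathcal S(2)$. By Proposition 2 these lower and upper bounds agree asymptotically. This proves (i), and shows that almost every polynomial comes from $\Lambda_0\cap\mathcal S(2)$ for an admissible $n\le n_*+L/10$. Thus (iii) follows too. Part (ii) follows from (i) and (2.2). ∎

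## 3. Localising the zeros

In this section we prove Proposition 1.

### 3.1. Counting near one configuration

For $\Phi\in\mathcal R_n(T)$, let $z_1<\dots<z_n$ be the zeros of $Z=\mathcal M_\eta\Phi$. Since $|c_1|\le T$ and $|c_2|\le T^2$, we have $\sum z_i^2\le T+1$. Also $\prod|z_i|\ge1$, so $T^{-T}\le|z_i|\le T$. Lemma 1 gives $|z_i-z_l|\ge\eta|z_i|$ for $i\neq l$.

Divide the polynomials $Z$ into classes according to $n$, the signs of the $z_i$, and the integers $\lfloor h^{-1}\log|z_i|\rfloor$, where $h=\eta T^{-2}$. There are at most $e^{CTL^2}$ classes. If $Y$ is in the class of $Z$, then

$$|Y(z_i)|\le2h|z_i|\prod_{l\ne i}\bigl(|z_i-z_l|+2h|z_l|\bigr)\le\frac{|Z'(z_i)|}{2n}.\tag{3.1}$$

Let $p_k$ be the monic orthogonal polynomials of the measure $n^{-1}\sum\delta_{z_i}$. Its Jacobi matrix has eigenvalues $z_i$, diagonal entries $b_1,\dots,b_n$ and positive off-diagonal entries $a_1,\dots,a_{n-1}$. Thus

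$$\|p_k\|=a_1\cdots a_k=:e^{A_k},\qquad\sum b_j^2+2\sum a_j^2\le T+1.\tag{3.2}$$

Suppose that two members $Y_1,Y_2$ of the class share $c_1,\dots,c_k$. Then $(Y_1-Y_2)p_k$ has degree at most $n-1$. By Lagrange interpolation, their coefficients $c_{k+1}$ differ by

$$\sum_i\frac{(Y_1-Y_2)(z_i)\,p_k(z_i)}{Z'(z_i)} .$$

By (3.1) this has modulus at most $e^{A_k}$. The possible values of $c_{k+1}$ are at least $1$ apart, so the class has at most

$$\prod_{k=0}^{n-1}(1+e^{A_k})\le2^n\exp\sum_kA_k^+$$

members. Hence the $Z$ that fail the inequality

$$\sum_kA_k^+\ge F(m_0)-TL^3\tag{3.3}$$

number at most $e^{-T}\max_{m\le N}V_m$. From now on we assume (3.3).

### 3.2. The extremal problem

The inequality $\log y\le y-1-(\sqrt y-1)^2$, with $y=\beta a_j^2/w_j$, combines with (3.2) to give, for $\beta>0$ and $w_j\ge0$,

$$\sum_jw_j\log a_j\le\frac{\beta(T+1)}4+\frac12\sum_jw_j\log\frac{w_j}{e\beta}-\frac\beta4\sum_jb_j^2-\frac12\sum_j\bigl(\sqrt\beta\,a_j-\sqrt{w_j}\bigr)^2.\tag{3.4}$$

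This holds for any ordering of the $a_j$. For $w_j=(m-j)^+$ and $\beta=m^2/T$, the first two terms on the right equal $F(m)+O(TL)$.

Let $a_j^*$ be the decreasing rearrangement of the $a_j$, and let $A_k^*=\log(a_1^*\cdots a_k^*)\ge A_k$. The sequence $A_k^*$ is concave and $A_0^*=0$. It is therefore positive exactly for $1\le k<m$, for some $m\le n$. By (3.4),

$$\sum_kA_k^+\le\sum_{k<m}A_k^*=\sum_j(m-j)^+\log a_j^*\le F(m)+O(TL).$$

Together with (2.5) and (3.3), this gives

$$|m-m_0|\le T^{1/2+o(1)},\qquad\sum_{k<m}(A_k^*-A_k^+)\le2TL^3.\tag{3.5}$$

Since $F(m_0)\ge cT^2$, we have $\max_kA_k^*\ge cT$. Concavity then gives $A_k^*\ge c\min(k,m-1-k)$ for $k<m$. By (3.5), at most $T^{1/2+o(1)}$ indices $k<m$ have $A_k\le0$. Consequently

$$w_j:=\#\{k\ge j:A_k>0\}=(m-j)^++O(T^{1/2+o(1)}).$$

Apply (3.4) with these weights, the original order of the $a_j$, and $\beta=m^2/T$. The left side is $\sum A_k^+$. The first two terms on the right are $F(m)+O(T^{3/2+o(1)})$. Using (3.3) and $(\sqrt w-\sqrt{w'})^2\le|w-w'|$, we obtain

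$$\sum_jb_j^2+\sum_j\left(a_j-\sqrt{(m-j)^+/\beta}\right)^2\le T^{1/2+o(1)}.$$

Let $\bar z_i$ be the ordered eigenvalues of the matrix with zero diagonal and off-diagonal entries $\sqrt{(m-j)^+/\beta}$. The Hoffman–Wielandt inequality gives

$$\sum_i(z_i-\bar z_i)^2\le T^{1/2+o(1)}.\tag{3.6}$$

The $\bar z_i$ consist of $n-m$ points at the origin and $m$ rescaled Hermite zeros. The counting function of the latter is within $O(T^{3/4})$ of $m$ times the semicircle distribution function of variance $T/m$. To see this, cut the matrix into blocks of length about $\sqrt m$. Within a block the entries vary by $O(m^{-1/4})$, and a block with constant entries has an arcsine counting function up to $O(1)$. These arcsine laws add up to the semicircle, as in (4.8) below.

It remains to bound $n-m$. If $m_0=N$, then $m\le n\le N$ and (3.5) suffices. If $m_0=T/e$, we use $\prod|z_i|\ge1$. The function $f(x)=\log\max(|x|,T^{-1/8})$ has Lipschitz constant $T^{1/8}$, so by (3.6)

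$$0\le\sum_if(z_i)\le-\frac L8(n-m)+\frac m2\log\frac T{em}+T^{7/8+o(1)}.$$

By (3.5), $n-m\le T^{7/8+o(1)}$. In both cases $n$ is admissible.

Finally, (3.6) shows that $|z_i-\bar z_i|\le T^{-1/6}$ for all but $T^{5/6+o(1)}$ indices. The counting function of the $z_i$ is therefore within $T^{7/8+o(1)}$ of that of $n\mu$, and $Z\in\mathcal S(1)$. This proves Proposition 1. ∎

## 4. Flows in the space of traces

We now prove Proposition 2. Fix an admissible $n$ and $s\in\{0,\eta\}$.

For $\mathcal I\subset\{1,\dots,n\}$, define a measure $\omega_{\mathcal I}$ on polynomials with simple real zeros as follows. A coefficient $c_k$ with $k\in\mathcal I$ carries $\ell_k$ times counting measure on $\ell_k\mathbb Z$, with the value $0$ omitted if $k=n$. The other coefficients carry Lebesgue measure. Multiply the product measure by $\mathcal Z^{-1}e^{-nt_2/4\rho^2}$, where $\mathcal Z$ makes $\omega_\emptyset$ a probability measure.

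Then $\omega_\emptyset$ is the law of the GOE characteristic polynomial in Theorem 1, which is (1.1) in our normalisation. We write $\mathbf P$ and $\mathbf E$ for its probability and expectation. Let $\mathcal E$ be the event $(c_1/\ell_1)^2-2c_2/\ell_2=T$.

Under $\mathbf P$, the variable $nt_2/4\rho^2$ has the Gamma law of shape $n(n+1)/4$. The density of $t_2$ at $T$ is therefore

$$\mathcal Z^{-1}e^{-nT/4\rho^2}V_n=(1+o(1))\rho^{-2}\gamma_2(-1).$$

Since $\eta$ is smaller than any power of $T$, it follows that

$$\#(\Lambda_s\cap\mathcal S(2))=(1+o(1))\frac{\rho^2V_n}{\gamma_2(-1)}\;\omega_{\{1,\dots,n\}}(\mathcal E\cap\mathcal S(2)),\tag{4.1}$$

and that the atoms in this set have equal mass up to a factor $1+o(1)$.

### 4.1. Facts about the GOE

Let $D=\|\nu\|_{H^{-2}(\mathbb R)}$. Moving the zeros by $\Delta\lambda_i$ changes $D$ by at most $C\sum|\Delta\lambda_i|$. Define

$$\mathcal K(M)=\{D\le M,\ \max|\lambda_i|\le M\},$$
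$$\mathcal H(M)=\mathcal K(M)\cap\{|c_n|\ge T^{1/4}/M,\ \min(\lambda_{i+1}-\lambda_i)\ge T^{-3}/M\}.$$

Testing $\nu$ against indicators smoothed on the scale $n^{-2/5}$ shows that $\mathcal K(M)\subset\mathcal G(1)$ for fixed $M$ and large $T$. Hence also $\mathcal H(M)\subset\mathcal S(1)$.

We use Gaussian concentration and the convergence of the extreme eigenvalues [14], together with three further results.

- The mean spectral distribution function of the GOE is uniformly within $O(1/n)$ of the semicircle [15].
- The variable $(\log|c_n|-\frac n2\log(T/en))/\sqrt{\log n}$ converges in law to a standard Gaussian [16].
- The smallest gap is of order $n^{-3/2}$ in probability [17].

The first result, concentration of the norm and the Poincaré inequality give $\mathbf E|\hat\nu(\xi)|^2\le C\xi^2$. Thus $\mathbf ED^2\le C$. As $D$ is $C\sqrt n$-Lipschitz in the eigenvalues, concentration gives

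$$\mathbf Ee^{bD}\le C(b)\qquad\text{for each }b>0.\tag{4.2}$$

If $n\le n_*+L/10$, then $\frac n2\log(T/en)\ge0.45L-O(1)$. In this range, for each fixed $M$,

$$\mathbf P(\mathcal H(M)^c)\le Ce^{-M}+o(1).\tag{4.3}$$

All divergences will be taken with respect to the weighted volume $\omega_\emptyset$. For a function $v$, write $v[x,y]=(v(x)-v(y))/(x-y)$, with $v[x,x]=v'(x)$. The field $\sum_iv(\lambda_i)\partial_{\lambda_i}$ has divergence

$$\frac12\sum_{i,l}v[\lambda_i,\lambda_l]+\frac12\sum_iv'(\lambda_i)-\frac n{2\rho^2}\sum_i\lambda_iv(\lambda_i).$$

For monomials $v$, the first two terms are the first identity of [2, Proposition 1]. Substitute $\sum\delta_{\lambda_i}=n\mu+\nu$. The terms of order $n^2$ cancel, leaving

$$n\int\Xi v\,d\nu+\frac n2\int v'\,d\mu+\frac12\int v'\,d\nu+\frac12\iint v[x,y]\,d\nu\,d\nu,\tag{4.4}$$

where $\Xi v(x)=\int v[x,y]\,d\mu(y)-xv(x)/2\rho^2$.

If $v$ is supported in $[-4,4]$, the norms of $\Xi v$ and $v'$ in $H^2$, and of $v[\cdot,\cdot]$ in $H^2\otimes H^2$, are at most $C\|v\|_{C^5}$. Since $D\le Cn$, the divergence then has modulus at most $Cn\|v\|_{C^5}(1+D)$.

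### 4.2. Rounding the coefficients

A *step* from $\mathcal I$ to $\mathcal I\cup\{a\}$ is a $C^1$ vector field $W$ with $Wc_a=1$ and $Wc_b=0$ for $b\in\mathcal I$. It has *size* at most $\delta$ on a set if, there,

$$|W\lambda_i|\le\frac\delta n\min(1,|\lambda_i|),\qquad\bigl|W\log|\lambda_i-\lambda_l|\bigr|\le\frac\delta n,\qquad|\operatorname{div}W|\le\delta(1+D).$$

When $n\in\mathcal I\cup\{a\}$, only points with $|c_n|\ge1/2$ are considered. The *rounding map* of the step follows $W$, for a time of modulus at most $\ell_a/2$, until $c_a$ reaches the nearest lattice value.

Consider a sequence of steps of bounded total size $\delta$. Along their trajectories, in either direction:

- the zeros move by $O(\delta/n)$;
- the moduli and differences of the zeros change by factors $1+O(\delta/n)$;
- $D$, $\log|c_n|$ and $\sup_x|\nu(-\infty,x]|$ change by $O(\delta)$.

In particular, trajectories from $\mathcal S(3)$ stay in $\mathcal S(4)$, and those from $\mathcal G(3)$ stay in $\mathcal G(4)$. Those from $\mathcal H(M)$, $M\geq1$, stay in $\mathcal H(e^{C\delta}M)$.

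**Lemma 2.** *Let $R$ be the composition of the rounding maps of a sequence of steps from $\mathcal I$ to $\mathcal I'$. Suppose that the total size is at most $\delta\le C$ along all trajectories ending in a set $\mathcal A$. Then on $\mathcal A$*
$$\frac{d\omega_{\mathcal I'}}{d(R_*\omega_{\mathcal I})}=\exp O(\delta(1+D)).$$

*Proof.* Take one step, with flow $\varphi_u$. The flow fixes the coordinates in $\mathcal I$ and translates $c_a$. Its weighted Jacobian in the remaining coordinates is therefore its full weighted Jacobian, $\exp\int_0^u\operatorname{div}W$.

The map $(\Phi,u)\mapsto\varphi_u(\Phi)$, for $c_a(\Phi)\in\ell_a\mathbb Z$ and $-\ell_a/2\le u<\ell_a/2$, is injective and parametrises the fibres of the rounding map. Hence

$$\frac{d(R_*\omega_{\mathcal I})}{d\omega_{\mathcal I\cup\{a\}}}(\Phi)=\frac1{\ell_a}\int_{-\ell_a/2}^{\ell_a/2}\exp\left(\int_0^u\operatorname{div}W(\varphi_{u'}\Phi)\,du'\right)du .$$

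Multiply the resulting bounds over the steps, using that $D$ changes by $O(\delta)$ in total. ∎

Put $J=\lceil T^{0.98}\rceil$. We shall add the indices in the order

$$n;\quad1,\,n-1;\quad2,\,n-2;\quad\dots;\quad J-1,\,n-J+1;\qquad J,\,J+1,\,\dots,\,n-J.\tag{4.5}$$

The reason for using both ends is that, near the transition, the last coefficients have too little room to move once all the others are fixed. If they are treated early, only the bound $|c_n|\ge1/2$ is needed.

Both constructions below use the set

$$\Sigma=\{x\ne0:|x-1/x|\le2.8\}.$$

It consists of two intervals, exchanged by $x\mapsto-1/x$, on which $0.32<|x|<3.13$. Since $2\rho>3.28$, the density of $\mu$ is bounded below near $\Sigma$.

### 4.3. The outer coefficients

**Lemma 3.** *For $0\le k\le L^3$, the steps in (4.5) that add $k$ (if $k\ge1$) and $n-k$ can be chosen with size at most $Ce^{-ck}$ on $\mathcal G(4)$. For fixed $\kappa$, one can also start from $\{1,\dots,\kappa\}$ and add $n,n-1,\dots,n-\kappa$ by steps of size at most $C(\kappa)/|c_n|$.*

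*Proof.* Put $u=x-1/x$ and $\chi(x)=\bigl((2.8^2-u^2)^+\bigr)^6$. Let $\mathcal L_k$ be the span of the $x^l$ with $|l|\le k$, with the norm of $L^2(\chi\,d\mu)$.

Every $P\in\mathcal L_k$ has the form $P_0(u)+xP_1(u)$, with $\deg P_0\le k$ and $\deg P_1\le k-1$. Comparing the values at $x$ and $-1/x$ shows that $\|P\|$ is comparable to $\|P_0\|+\|P_1\|$, where these norms use the Jacobi weight $(2.8^2-u^2)^6$. The Nikolskii and Markov inequalities give

$$\|P\|_{C^5(\Sigma)}\le C(k+1)^C\|P\|.\tag{4.6}$$

The coefficients of $x^{\pm k}$ in $P$ are combinations of the top coefficients of $P_0$ and $P_1$. Chebyshev's bound on the leading coefficient shows that they are at most $C(k+1)^C1.4^{-k}\|P\|$.

Let $\langle P,P'\rangle_\lambda=n^{-1}\sum_i(\chi PP')(\lambda_i)$. On $\mathcal G(4)$, integration by parts and (4.6) give $\langle P,P\rangle_\lambda=(1+o(1))\|P\|^2$. For $|l|\le k$ we can therefore define $P\in\mathcal L_k$ by

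$$\langle P,x^{l'}\rangle_\lambda=\mathbf 1_{l'=l}\qquad(|l'|\le k).$$

It satisfies $\|P\|\le C(k)$, and $\|P\|\le Ce^{-ck}$ if $l=\pm k$. Set $W_{k,l}\lambda_i=n^{-1}\lambda_i\chi(\lambda_i)P(\lambda_i)$.

Among the $2k+1$ quantities $t_{\pm1},\dots,t_{\pm k},\log|c_n|$, this field moves only one. It moves $t_l$ at speed $l$ if $l\ne0$, and $\log|c_n|$ at speed $1$ if $l=0$. Apply Newton's identities to $\Phi$ and to its reversal. They show that $-W_{k,k}$ is a step adding $k$. They also show that $W_{k,-j}/c_n$ moves $c_{n-j}$ at unit speed while fixing $c_1,\dots,c_k$ and $c_{n-j+1},\dots,c_n$.

To bound the size, expand $P=\sum_b\alpha_b(\lambda)e_b$ in an orthonormal basis of $\mathcal L_k$, and write $W_{k,l}=\sum\alpha_bW_b$ accordingly. By (4.4) and (4.6),

$$|\operatorname{div}W_b|\le C(k+1)^C(1+D).$$

The derivative along $W_b$ of the Gram matrix of $\langle\cdot,\cdot\rangle_\lambda$ is $O((k+1)^C/n)$. Hence $|W_b\alpha_b|\le C(k+1)^C\|P\|/n$. The other two size conditions follow directly from (4.6). Thus $W_{k,l}$ has size at most $C(k+1)^C\|P\|$. Dividing by $c_n$ divides the size by $|c_n|$, and adds the term $-1/c_n$ to the divergence when $l=0$. ∎

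### 4.4. The remaining coefficients

**Lemma 4.** *All the other steps in (4.5) can be chosen with total size at most $e^{-cL^3}$ on $\mathcal S(4)$.*

*Proof.* We move only some of the zeros. Choose $d$ indices and factor $\Phi=\Omega\Psi$, where $\Omega$ is the monic polynomial with the chosen zeros. Consider the field

$$W\Omega=X^j,\qquad W\Psi=0\qquad(j<d).$$

It moves $c_{d-j}$ at unit speed and $c_{n-j}$ at speed $\Psi(0)$. It fixes $c_b$ for $b<d-j$ and for $b>n-j$. A chosen zero has velocity $-\lambda_i^j/\Omega'(\lambda_i)$.

In the coefficients of $\Omega$ and $\Psi$, Lebesgue measure has density $|\operatorname{Res}(\Omega,\Psi)|$. Our fields will fix $t_2$, so

$$\operatorname{div}W=\sum_{i\text{ chosen}}\ \sum_{l\text{ not chosen}}\frac{W\lambda_i}{\lambda_i-\lambda_l}.$$

The same formula holds for $W/\Psi(0)$. In view of the separation in $\mathcal S(4)$, it suffices to obtain velocities at most $e^{-cL^3}\min(1,|\lambda_i|)$.

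*Choice of indices.* Let $\sigma\le n\mu$ be a measure of mass $d$, with $\sigma(I)\le Cd|I|^{1/2}$ for all intervals $I$. Define the non-decreasing $1$-Lipschitz function $G$ by $G(n\mu(-\infty,x])=\sigma(-\infty,x]$. Choose those $i$ for which $\lfloor G(i)\rfloor>\lfloor G(i-1)\rfloor$. This choice does not depend on $\Phi$.

An interval in the support of $\mu$ with $\mu$-mass $O(T^{-0.1})$ has length $O(T^{-1/15})$. On $\mathcal S(4)$, the counting function of the chosen zeros therefore differs from that of $\sigma$ by at most

$$E=1+CdT^{-1/30}.$$

Let $\phi(x)=\int\log|x-y|\,d\sigma(y)$. For a chosen zero $x$, integrate the function $y\mapsto\log\max(|x-y|,\eta|x|/4)$ by parts over $[-4T,4T]$. This gives

$$|\Omega'(x)|\ge e^{\phi(x)-4EL^2}\min(1,|x|)^{2E}.\tag{4.7}$$

*The range $L^3<k\le T^{0.99}$.* Let $\sigma_0$ be the mean counting measure of the two zeros of $X^2-uX-1$, with $u$ uniform on $[-2.8,2.8]$. It has bounded density and is supported on $\Sigma$, so $\sigma=k\sigma_0$ is allowed. Its potential satisfies $\phi(0)=0$ and

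$$\phi(x)=k\log|x|+\frac k{5.6}\int_{-2.8}^{2.8}\log|x-1/x-u|\,du\ \ge\ k\log|x|+k\log\frac{2.8}e .$$

The chosen zeros lie within $o(1)$ of $\Sigma$, and so $|\Omega(0)|\le e^{CE}$.

To add the index $k$, take $d=2k$ and $j=k$. Since $2.8>e$ and $EL^2=o(k)$, inequality (4.7) bounds the velocities by $e^{-ck}$. To add $n-k$, take $\sigma=(k+1)\sigma_0$, $d=2k+2$ and $j=k$, and divide the field by $\Psi(0)=c_n/\Omega(0)$. The same bound holds because $|c_n|\ge1/2$.

*The range $T^{0.99}<k\le n-J$.* Take $j=J$ and $d=k+J$. Let $\alpha_y$ be the arcsine law on $[-2\rho\sqrt{y/n},\,2\rho\sqrt{y/n}]$. Direct integration gives

$$n\mu=\int_0^n\alpha_y\,dy.\tag{4.8}$$

Thus $\sigma=\int_{n-d}^n\alpha_y\,dy$ is dominated by $n\mu$. It is allowed, because $\alpha_y(I)\le C(n/y)^{1/4}|I|^{1/2}$.

The potential of $\alpha_y$ is everywhere at least $\frac12\log(\rho^2y/n)$, and also at least $\log(|x|/2)$. Use the second bound for $y\le n-d+j'$ and the first for the remaining $y$. For $0\le j'\le J$ we get

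$$\phi(x)\ge j'\log\frac{|x|}2+g(d-j'),\qquad g(r)=\frac12\int_{n-r}^n\log\frac{\rho^2y}n\,dy .$$

The function $g$ is concave, and $g(T^{0.99})\ge cT^{0.99}$. Admissibility gives $g(n)=\frac n2\log(T/en)\ge-CT^{0.9}$, so $g(n-J/2)\ge cJL$. Hence $g\ge cJL$ throughout $[T^{0.99},n-J/2]$.

Take $j'=J$ if $|x|\ge1$, and $j'=J/2$ otherwise. By (4.7), the velocity of a chosen zero $x$ is at most

$$2^Je^{-cJL+4EL^2}\min(1,|x|)^{J/2-2E}\le e^{-J}\min(1,|x|),$$

because $EL^2=o(J)$. ∎

The steps in (4.5) thus have bounded total size. Lemma 2, (4.2) and the Cauchy–Schwarz inequality give, for $\mathcal I=\{1,\dots,n\}$ and $\mathcal B\subset\mathcal S(3)$,

$$\omega_{\mathcal I}(\mathcal B)\le\mathbf E\bigl[e^{C(1+D)};R\Phi\in\mathcal B\bigr]\le C\,\mathbf P(R\Phi\in\mathcal B)^{1/2}.\tag{4.9}$$

With (4.1), this proves the upper bound in Proposition 2. Using only the fields $-W_{k,k}$, we also obtain (4.9) for $\mathcal I=\{1,\dots,\kappa\}$ and $\mathcal B\subset\mathcal G(3)$, with $C$ independent of the fixed integer $\kappa$.

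From now on let $n\le n_*+L/10$ and $\kappa\geq2$, and put

$$\omega'=\omega_{\{1,\dots,\kappa\}}\big|_{\mathcal E\cap\mathcal G(3)},\qquad\omega''=\omega_{\{1,\dots,n\}}\big|_{\mathcal E\cap\mathcal S(2)} .$$

By (4.3) and (4.9), for fixed $M$ and $\kappa$,

$$\omega'(\mathcal H(M)^c)+\omega''(\mathcal H(M)^c)\le Ce^{-cM}+o(1).\tag{4.10}$$

### 4.5. The lowest traces

**Lemma 5.** *For fixed $\kappa$, the mass of $\omega'$ is $\rho^{-2}\gamma_2(-1)\Theta^{(\kappa)}+o(1)$. After normalisation, $\omega'$ can be coupled to the GOE so that, with probability $1-o(1)$, both maxima in (2.4) are at most $L/3T$.*

*Proof.* Write $\tau=(x_1,\dots,x_\kappa)$ and $\gamma(\tau)=\prod_{k\le\kappa}\gamma_k(x_k)$. Let $\pi_\tau$ be the weighted Lebesgue measure on the fibre over $\tau$ in $\mathcal G(3)$, normalised so that $\int\pi_\tau\,d\tau=\omega_\emptyset|_{\mathcal G(3)}$. Then

$$\omega'=\Bigl(\prod_{k\le\kappa}\ell_kk\rho^{-k}\Bigr)\sum_\tau\pi_\tau,\tag{4.11}$$

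where $\tau$ runs over the lattice values satisfying $\mathcal E$.

Let $U_{k-1}=C_k'/k$, and let $Y_k$ be the field given by $v(x)=\rho U_{k-1}(x/\rho)$. The polynomials $U_j(x/\rho)$ are orthonormal for $\mu$, and

$$v[x,y]=\sum_{i+j=k-2}U_i(x/\rho)U_j(y/\rho).$$

Therefore $\Xi v=-\frac12C_k(x/\rho)$ and $\int v'\,d\mu=\mathbf 1_{k\text{ even}}$. On $\mathcal K(M)$, with constants depending on $M$ and $\kappa$, (4.4) gives

$$\operatorname{div}Y_k=-\frac n2x_k+O(1),\qquad Y_kx_l=nk\,\mathbf 1_{k=l}+O(1),\qquad Y_jY_kx_l=O(n).$$

Let $\tau,\tau'$ be bounded. There is a unique combination $Y=\sum_{k\le\kappa}y_k(\lambda)Y_k$ with $Yx_l=\tau_l'-\tau_l$ for all $l\le\kappa$. Its coefficients satisfy $y_k=(\tau'_k-\tau_k)/nk+O(n^{-2})$ and $Y_ky_k=O(1/n)$. Hence

$$\operatorname{div}Y=Y\log\gamma+O(1/n).$$

In unit time, $Y$ moves the zeros by $O(1/n)$ and multiplies the gaps by $1+O(1/n)$. It maps the part of the fibre over $\tau$ in $\mathcal K(M)$ injectively into the part of the fibre over $\tau'$ in some $\mathcal K(M')$, with $M'$ independent of $T$. It carries $\pi_\tau/\gamma(\tau)$ to $(1+O(1/n))\pi_{\tau'}/\gamma(\tau')$ restricted to the image.

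Now let $\tau$ be a bounded lattice value, and integrate against $\gamma(\tau')\,d\tau'$. The forward and backward flows give, respectively,

$$\frac{\pi_\tau(\mathcal K(M))}{\gamma(\tau)}\le1+o(1),\qquad\frac{\pi_\tau(\mathcal G(3))}{\gamma(\tau)}\ge\mathbf P(\mathcal K(M))-o(1).$$

Let $M\to\infty$ slowly and use (4.10). It follows that $\pi_\tau$ has mass $\gamma(\tau)+o(1)$.

Next, flow a sample from $\pi_\tau$ to the fibre over an independent $\tau'$ with density $\gamma$. Outside an event of probability $o(1)$, the resulting law is at most $(1+o(1))\omega_\emptyset$. It is therefore within $o(1)$ of $\omega_\emptyset$ in total variation. If $M$ and the bound on $\tau,\tau'$ grow slowly enough, the errors $O(1/n)$ are at most $L/3T$.

Finally, sum over $\tau$ in (4.11). A bounded set contains boundedly many lattice values. Large $\tau$ contribute little to $\omega'$, by (4.10), and little to the Gaussian sum. For bounded $\tau$ the coefficients $c_1,\dots,c_\kappa$ are at most $T^{C(\kappa)}$, so changing $s$ from $\eta$ to $0$ moves $\tau$ by $o(1)$. Since $x_2=-1$ when $t_2=T$, the stated mass follows. ∎

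*End of the proof of Proposition 2.* Pass from $\{1,\dots,\kappa\}$ to $\{1,\dots,n\}$ by adding $n,\dots,n-\kappa$ and then continuing in the order (4.5). By Lemmas 3 and 4, the total size on $\mathcal H(2\kappa)$ is at most

$$C(\kappa)T^{-1/4}+Ce^{-c\kappa}+e^{-cL^3}.$$

The rounding map $R$ preserves $\mathcal E$. For large $\kappa$, the set $R^{-1}\mathcal H(\kappa)$ lies between $\mathcal H(\kappa/2)$ and $\mathcal H(2\kappa)$. By Lemma 2 and (4.10), the total variation distance between $\omega''$ and the image under $R$ of $\omega'$, restricted to $R^{-1}\mathcal H(\kappa)$, is at most $Ce^{-c\kappa}+o(1)$. Moreover $R$ moves zeros by $O(1/n)$ and multiplies gaps by $1+O(1/n)$.

Combine this with Lemma 5, and let first $T$ and then $\kappa$ tend to infinity. The mass of $\omega''$ is $\rho^{-2}\gamma_2(-1)\Theta_{n,T}+o(1)$, and the coupling (2.4) exists. Equation (4.1) completes the proof. ∎

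## 5. Application to algebraic integers

Let $\mathcal A(T)$ be the set of totally real algebraic integers, of any degree, whose conjugates have sum of squares $T$.

**Theorem 2.** *As $T\to\infty$ through integers,*
$$\#\mathcal A(T)=(1+o(1))\,\frac Te\sum_{n=2}^T\Theta_{n,T}V_n(T).$$
*In particular, $\log\#\mathcal A(T)=T^2/8e^2+O(T\log T)$. For a uniformly chosen $\alpha\in\mathcal A(T)$:*

*(i) the degree is $T/e-\log T+O(1)$ and the modulus of the norm is $T^{1/2+o(1)}$, both in probability;*

*(ii) the conjugates admit the coupling (2.4);*

*(iii) their empirical law converges in probability to the semicircle law on $[-2\sqrt e,2\sqrt e]$, and $(T/e)^{2/3}(\lambda_{\max}/\sqrt e-2)$ converges to the GOE Tracy–Widom law.*

*Proof.* Let $r(T)=\sum_n\#\mathcal R_n(T)=\#\mathcal P_T(T)$. By Theorem 1 and (2.2), with $n=\lfloor n_*\rfloor$, the numbers $r(T)$ and $r(T-1)$ are comparable to $V_n(T)$ and $V_n(T-1)$. By (2.1),

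$$\log r(T)-\log r(T-1)=(1+o(1))\frac T{4e^2}.$$

For $1\le T_1\le T/2$ and large $T$, summation gives

$$\log\frac{r(T)}{r(T-T_1)}\ge\frac{1.4\,TT_1}{8e^2},\qquad\log r(T_1)\le\frac{TT_1}{8e^2}+C .$$

The number of reducible polynomials in $\bigcup_n\mathcal R_n(T)$ is at most $\sum_{T_1\le T/2}r(T_1)r(T-T_1)$, which is $O(e^{-cT}r(T))$.

An irreducible polynomial of degree $n\le T$ contributes $n$ elements to $\mathcal A(T)$, and almost always $n=(1+o(1))T/e$. This gives the count. It also shows that the minimal polynomial of $\alpha$ is within $o(1)$, in total variation, of a uniform member of $\bigcup_n\mathcal R_n(T)$.

The degree and the coupling now follow from Theorem 1. Part (iii) follows from the corresponding GOE limits [14, 18], since $\rho=\sqrt e\,(1+O(L/T))$ with probability $1-o(1)$. For $n=n_*+O(1)$, the GOE determinant has modulus $T^{1/2+o(1)}$ in probability by [16]. The map $R$ in (4.9) changes $|c_n|$ by a bounded factor, so the same holds for the norm. ∎

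## 6. Discussion

The flat density (1.1) retains its GOE statistics when restricted to integer polynomials, although no matrix or eigenvector is present. Integrality leaves two marks. The lowest traces contribute the factor $\Theta_{n,T}$. The constant term limits the number of non-zero zeros to about $T/e$. Volume alone would allow degrees up to about $T/\sqrt e$, which is Schur's bound, but polynomials of smaller degree multiplied by a power of $X$ take over well before that.

The results concern the uniform measure on polynomials with $T/N$ bounded. They do not cover $T/N\to\infty$. They also make no claim about Bernoulli matrices or regular graphs, which weight each polynomial by the number of matrices realising it. It would be natural to treat totally positive algebraic integers of given trace in the same way, with the Laguerre ensemble in place of the GOE. We have not carried this out.

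## Appendix. Proof of Lemma 1

By continuity we may assume that the initial zeros are simple. The polynomial $\mathcal M_s\Phi$ solves $\partial_s\Phi=(n-1)X\Phi'-X^2\Phi''$. While its zeros are simple, they remain real and satisfy

$$\dot\lambda_i=\lambda_i\sum_{l\ne i}\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}.$$

They never vanish, because $c_n$ is fixed. Put $y_i=\log|\lambda_i|$. A zero of the same sign contributes $\coth\frac{y_i-y_l}2$ to $\dot y_i$, and one of the opposite sign contributes $\tanh\frac{y_i-y_l}2$.

Let $q$ be the smallest difference between two $y_i$ belonging to zeros of the same sign. The functions $\coth(y/2)-2/y$ and $\tanh(y/2)$ are increasing, so their contributions can only widen this gap. On either side of the gap, the $p$-th further point of the same sign is at distance at least $pq$. Hence, for almost every $s$,

$$\dot q\ge\frac4q-2\sum_{p=1}^{n-1}\frac2{p(p+1)q}=\frac4{nq}.$$

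Thus the zeros never collide, and $q^2\ge8s/n$. ∎
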